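\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\mca{\mathcal{A}}
\def\mcb{\mathcal{B}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Leb{\mathrm{Leb}}
\def\ns{\mathrm{ns}}

\title{The limits of revealing capabilities in Colonel Blotto games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a competitor more than double its payoff by revealing information about its budget? Paarporn and Brown found gains approaching a factor of two in General Lotto games, where budgets bind only in expectation. We study their signaling game with hard budgets. The competition is a Colonel Blotto game on $n\ge2$ equally valued battlefields of total value $\phi$, against an adversary who buys resources at unit cost $c$ and wins ties. We identify a sharp threshold. If every possible budget of the signaler is at least $2\phi/(cn^2)$, then for any such prior and any policy, the payoff is exactly the General Lotto payoff, and signaling at most doubles it. If the lowest budget is any smaller, there are two-point priors under which silence earns nothing and signaling earns a positive amount. For all priors, signaling earns at most twice the silent payoff plus the value of two battlefields. This additive term is optimal for $n=2$ and optimal within a factor of two for every $n$.
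\end{abstract}

\section{Introduction}

An adversary's decision to arm depends on what it believes about its rival. A competitor who controls the release of information about its own strength therefore has some control over the opposition it will face. \citet{PB} made this precise. In their model, a \emph{signaler} commits to a noisy signal of its private budget, an \emph{adversary} buys resources, and the two then play a General Lotto game. For two budget types and a natural class of policies, they determined when signaling helps and found gains approaching a factor of two.

A General Lotto player may exceed its budget, provided that it complies on average. A very weak signaler can thus occasionally field a large force, and no investment defeats it with certainty. This is not possible when the capability being revealed is a physical stock. The appropriate model is then the Colonel Blotto game, in which every realized allocation must be affordable.

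This paper determines how far the conclusions of \citet{PB} extend to hard budgets, and by how much their factor of two can then be exceeded. We consider $n\ge2$ equally valued battlefields of total value $\phi$, with ties won by the adversary, whose unit cost is $c$. Our contributions are the following.
\begin{itemize}
\item For any prior supported on budgets of at least $2\phi/(cn^2)$, the Blotto and Lotto signaling games have the same investments and payoffs under every policy. Signaling at most doubles the signaler's payoff.
\item The threshold cannot be lowered. Below it, we construct two-type instances in which signaling raises the payoff from zero to a positive amount. This amount can approach $\phi/n$, and it can approach the whole prize $\phi$ when $n=2$.
\item For every prior, signaling earns at most twice the silent payoff plus $2\phi/n$.
\end{itemize}
The main difficulty is to combine the allocations of many budget types, each with its own hard constraint, so that the adversary faces a uniform density on every battlefield. Lemma~\ref{lem:cover} solves this coupling problem.

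\medskip
\noindent\textbf{Related works:}
The closest work is \citet{PB}, which builds on Bayesian persuasion \citep{KG} and on the solution of Lotto games with a Bernoulli budget \citep{PCAM}. Other recent models of information and deterrence include \citet{SBRS} and \citet{MGP}. The latter is a two-battlefield Blotto game in which the information goes to the troops. Our examples have a strong type imitate a weak one, an incentive studied in crisis bargaining by \citet{Sl}.

With complete information, the Blotto game was solved by \citet{GW} for two battlefields and by \citet{Ro} for $n\ge3$ equal ones. Roberson's value agrees with the Lotto value \citep{Ha,KR} when the weaker player has at least $2/n$ of the stronger player's budget. For a known budget, our threshold is this condition evaluated at the adversary's optimal investment. We show that the same threshold suffices for every prior. \citet{AM} study Blotto games with private budgets, but with ex-ante symmetric players and without investment or signaling.

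Coupling Lotto marginals into Blotto strategies is a standard approach. Its connection with mixability is developed by \citet{PRL}; see also \citet{BG}. In those works the allocations must have a constant sum, whereas here the sum has a prescribed distribution. For uniform marginals this problem was solved by \citet{MWW}. A signaler who leaves battlefields empty has marginals with an atom at zero, and then their convex order condition is no longer sufficient. Lemma~\ref{lem:cover} extends their theorem to this case under a lower bound on the sum. Its reduction to two types follows the idea of bi-pooling \citep{KMS,ABSY}.

\section{Preliminaries on Colonel Blotto games}

We first describe the allocation game, and then state the two coupling results that we use.

\subsection{Blotto games with a private budget}

Players $\mca$ and $\mcb$ compete on $n\ge2$ battlefields, each worth $\phi/n$. The budget $A$ of player $\mca$ is private and has an arbitrary distribution $\P$ on $[0,\infty)$. The budget $B\ge0$ of player $\mcb$ is public. A strategy of $\mca$ is a joint law of $A\sim\P$ and an allocation $x\in\mathbb{R}^n_{\ge0}$. A strategy of $\mcb$ is the law of an independent allocation $y\in\mathbb{R}^n_{\ge0}$. The \emph{Blotto game} requires
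\[
\sum_j x_j\le A\quad\text{and}\quad\sum_j y_j\le B\quad\text{almost surely}.
\]
The \emph{Lotto game} requires only $\E[\sum_jx_j\mid A]\le A$ and $\E[\sum_jy_j]\le B$. Player $\mca$ receives $\frac{\phi}{n}\sum_j\Pr(x_j>y_j)$, and $\mcb$ receives the remainder of $\phi$.\footnote{Ties go to $\mcb$, as in \citet{PCAM}. \citet{PB} award them to $\mca$, which does not affect Lotto values when $A>0$. With hard budgets, our rule ensures that an optimal investment exists.}

In both games, the strategy set of $\mcb$ is convex and weakly compact. The payoff of $\mca$ is affine in each strategy and lower semicontinuous in that of $\mcb$. By the minimax theorem \citep{Fan}, the game has a value $\pi_\mca(\P,B)$, and $\mcb$ has an optimal strategy. Taking weak limits of optimal strategies shows that $\pi_\mca(\P,B)$ is lower semicontinuous in $B$.

\subsection{Couplings with a prescribed sum}

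\begin{lemma}[\citealp{WW}]\label{lem:WW}
Let $k\ge2$, and let $F$ be a distribution with a monotone density on $[r,t]$ and with mean in $[r+\frac{t-r}{k},\,t-\frac{t-r}{k}]$. Then there are $k$ random variables, each with law $F$, whose sum is constant.
\end{lemma}

Recall that $Z$ is smaller than $U$ in \emph{convex order} if $\E Z=\E U$ and $\E(Z-\theta)^+\le\E(U-\theta)^+$ for all $\theta$. Given equal means, the last inequality is equivalent to $\E\min\{Z,\theta\}\ge\E\min\{U,\theta\}$.

\begin{lemma}[\citealp{MWW}]\label{lem:MWW}
Let $n\ge3$. A distribution is the law of the average of $n$ random variables, each uniform on $[r,t]$, if and only if it is smaller in convex order than the uniform distribution on $[r,t]$.
\end{lemma}

\section{The signaling Colonel Blotto game}

We keep the timing of \citet{PB} and allow any prior $\P$.

\medskip
\noindent\textbf{Stage 1:} Player $\mca$ publicly commits to a \emph{policy} $\sigma$, which assigns to each budget a distribution over a finite set of signals. The budget and a signal $s$ are drawn, and $\mcb$ forms the posterior $\P_s$.

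\noindent\textbf{Stage 2:} Player $\mcb$ publicly buys a budget $B$ at unit cost $c>0$, so as to minimize $\pi_\mca(\P_s,B)+cB$. As in \citet{PCAM}, it chooses the smallest minimizer, denoted $B^*(\P_s)$.

\noindent\textbf{Stage 3:} The Blotto game with parameters $(\P_s,B^*(\P_s))$ is played.

\begin{definition}
The payoff of a policy is $\Pi(\sigma)\triangleq\E_s[\pi_\mca(\P_s,B^*(\P_s))]$. We write $\Pi^*\triangleq\sup_\sigma\Pi(\sigma)$, and $\Pi^\ns\triangleq\pi_\mca(\P,B^*(\P))$ for the payoff with no signal.
\end{definition}

The \emph{Lotto signaling game} is obtained by playing the Lotto game in Stage 3. \citet{PB} analyze it for priors that put probability $p$ on a high budget $A_h$ and $1-p$ on a low budget $A_\ell$. They optimize over the class $\Sigma_h$ of two-signal policies under which the high type always sends the high signal.

\section{Main results}

Our first result gives a condition under which hard budgets change nothing.

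\begin{theorem}\label{thm:equiv}
Suppose that $A\ge2\phi/(cn^2)$ almost surely. After every signal of every policy, the investment of $\mcb$ and the expected payoff of $\mca$ are the same in the Blotto and Lotto signaling games. Moreover, $\Pi^*\le2\Pi^\ns$.
\end{theorem}

The second result shows that neither conclusion survives any lowering of the threshold.

\begin{theorem}\label{thm:example}
Let $0\le A_\ell<A_h<2\phi/(cn^2)$ and $t\triangleq cn^2A_h/(2\phi)$. Suppose that the prior puts probability $p\in(t,1)$ on $A_h$ and the rest on $A_\ell$.
\begin{enumerate}
\item We have $\Pi^\ns=0$, and every policy in $\Sigma_h$ earns $0$. Some two-signal policy earns a positive payoff.
\item If $A_\ell=0$, then $\Pi^*\ge\frac{1-p}{1-t}\cdot\frac{t\phi}{n}$. If also $n=2$, then $\Pi^*\ge\frac{1-p}{1-t}\cdot t\phi$.
\end{enumerate}
\end{theorem}

The third result limits all such examples.

\begin{theorem}\label{thm:upper}
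For every prior and every cost $c>0$,
\[
\Pi^*\le2\Pi^\ns+\frac{2\phi}{n}.
\]
\end{theorem}

\noindent\emph{Discussion of main results}:
By Theorem~\ref{thm:equiv}, the characterization of \citet{PB} carries over to Colonel Blotto games whenever $cA_\ell\ge2\phi/n^2$. Their three regions of beneficial signaling all satisfy $c\ge\phi/(2A_h)$, so all three carry over once $n^2\ge4A_h/A_\ell$. For their example $A_h=1.2$, $A_\ell=0.5$, four battlefields suffice.

Below the threshold, the adversary may prefer to match the signaler's entire budget on every battlefield. The signaler then earns zero, whereas its Lotto payoff is positive. A useful signal makes the high type seem unlikely enough that this protection is no longer worth its price. For instance, take $n=3$, $\phi=9$, $c=2$, $A_\ell=0$, $A_h=0.9$ and $p=0.901$. Silence earns nothing, while signaling earns more than $2.67$, and each battlefield is worth $3$.

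Letting $p\downarrow t$ and then $t\uparrow1$ in Theorem~\ref{thm:example} gives instances with $\Pi^\ns=0$ in which signaling earns nearly $\phi/n$, or nearly $\phi$ if $n=2$. The smallest additive term that is valid in Theorem~\ref{thm:upper} therefore equals $2\phi/n$ for $n=2$, and lies in $[\phi/n,2\phi/n]$ for $n\ge3$.

\section{Analysis}

We normalize budgets by $a=cA/(2\phi)$ and $b=cB/(2\phi)$, multiply allocations by $nc/(2\phi)$, and divide payoffs by $\phi$. The hard constraints become $\sum_jx_j\le na$ and $\sum_jy_j\le nb$. The investment costs $2b$, and the threshold becomes $a\ge1/n^2$.

For a distribution $\mu$ of $a$, let $V_\mu(b)$ be the value of Stage 3, and define
\[
\Lambda_\mu(\lambda)\triangleq\min_{b\ge0}\{V_\mu(b)+2\lambda b\},\qquad\lambda>0.
\]
Let $b^*$ be the smallest minimizer at $\lambda=1$. The signaler's payoff is $S(\mu)\triangleq V_\mu(b^*)$, the adversary's expenditure is $C(\mu)\triangleq2b^*$, and the adversary's total loss is $R(\mu)\triangleq S(\mu)+C(\mu)\le1$.

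A mixture of strategies for the posteriors $\mu_s$ is a strategy for the prior $\mu$. Hence $V_\mu(b)$ is concave in $\mu$, and so is $R(\mu)$. Every policy thus satisfies
\begin{equation}\label{eq:concave}
\Pi(\sigma)/\phi=\E_s[S(\mu_s)]\le\E_s[R(\mu_s)]\le R(\mu).
\end{equation}

\subsection{Bounds on the adversary's loss}

Let $\nu$ be a finite measure on $[0,\infty)$, with total mass $|\nu|$. Define
\[
H_\nu(L)\triangleq\int\min\{a,L\}\,d\nu(a),\qquad
g_\nu(L)\triangleq\frac{H_\nu(L)}{L}+L,
\]
and extend $g_\nu$ continuously by $g_\nu(0)=\nu((0,\infty))$. We write $\Leb[r,t]$ for Lebesgue measure on $[r,t]$.

\begin{definition}
The \emph{content} of a finite measure on allocations is the sum of its $n$ coordinate marginals, restricted to $(0,\infty)$. We say that $\nu$ \emph{covers} $[r,t]$ if there is a measure on pairs $(a,x)$ with $a$-marginal $\nu$, with $\sum_jx_j\le na$ almost everywhere, and with content $2n\Leb[r,t]$. We say that $\nu$ \emph{dominates} $[0,T]$ if $g_\nu\ge2T$, that is, if $H_\nu(L)\ge2TL-L^2$ for all $L>0$.
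\end{definition}

For a distribution $\mu$, let
\[
K_\mu(\lambda)\triangleq\inf_{L>0}\Big\{\frac{H_\mu(L)}{L}+\lambda L\Big\}=\lambda\min_{L\ge0}g_{\mu/\lambda}(L).
\]
Substituting $L=v/\sqrt\lambda$ gives $K_\mu(\lambda)/\sqrt\lambda=\inf_{v>0}\{H_\mu(v/\sqrt\lambda)/v+v\}$. Consequently,
\begin{equation}\label{eq:sqrt}
K_\mu(\lambda)/\sqrt{\lambda}\ \text{ is nonincreasing in }\lambda.
\end{equation}

\begin{lemma}\label{lem:bounds}
In both the Blotto and the Lotto game, $\Lambda_\mu(\lambda)\le K_\mu(\lambda)$. If $\mu/\lambda$ covers $[0,T]$, then $\Lambda_\mu(\lambda)\ge2\lambda T$ in both games.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:WW}, the hard budget $b=L/2$ allows $\mcb$ to make every $y_j$ uniform on $[0,L]$. An allocation $x$ then earns $\frac1n\sum_j\min\{x_j/L,1\}$. By Jensen's inequality, type $a$ earns at most $\min\{a/L,1\}$ in either game. This gives the upper bound.

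For the lower bound, multiply the covering measure by $\lambda$ and permute the coordinates uniformly at random. The result is a Blotto strategy for $\mu$ with $\Pr(x_j>v)\ge2\lambda(T-v)$ for all $v\ge0$. Thus $V_\mu(b)\ge2\lambda(T-b)$ in either game.
\end{proof}

The next lemma makes the two bounds meet. It is proved in the following two subsections.

\begin{lemma}\label{lem:cover}
If $\nu$ dominates $[0,T]$ and $a\ge|\nu|/n^2$ for $\nu$-almost every $a$, then $\nu$ covers $[0,T]$.
\end{lemma}

\subsection{Allocations for two budget types}

We start with a consequence of Lemma~\ref{lem:WW} for a single type.

\begin{lemma}\label{lem:one}
Let $Q$ be a measure with a nonincreasing density on $(0,t]$ and with first moment $sN$, where $N>0$. If $t\le s$ and $|Q|\le nN$, then $Q$ is the content of a mass $N$ of allocations with sum $s$.
\end{lemma}

\begin{proof}
Complete $Q/(nN)$ to a probability measure by adding an atom at zero. Its mean is $s/n\ge t/n$. Spreading the atom uniformly over $[0,\varepsilon]$ gives a nonincreasing density with mean in $[t/n,t/2]$. Apply Lemma~\ref{lem:WW} with $k=n$, and take a weak limit as $\varepsilon\to0$.
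\end{proof}

The main construction treats two types, whose allocations sum to $\ell$ and $h$.

\begin{lemma}\label{lem:two}
Let $n\ge3$, $0<\ell<h$, $N_\ell,N_h>0$ and $N=N_\ell+N_h$. Suppose that
\begin{equation}\label{eq:hyp}
\ell N_\ell+hN_h=1,\qquad\frac2n\le N\le\ell,\qquad(h-n\theta)N_h\le(1-\theta)^2\ \text{ for all }\theta\in[0,1].
\end{equation}
Then $2\Leb[0,1]$ is the content of a mass $N_\ell$ of allocations with sum $\ell$ together with a mass $N_h$ of allocations with sum $h$.
\end{lemma}

\begin{proof}
Call a nonnegative pair $(N'_\ell,N'_h)$ \emph{realizable} if the conclusion holds for it. Realizable pairs form a convex subset of the line $\ell N'_\ell+hN'_h=1$. On this line, the total mass is
\begin{equation}\label{eq:total}
N'=\frac{1-(h-\ell)N'_h}{\ell},
\end{equation}
which is strictly decreasing in $N'_h$. It therefore suffices to find one realizable pair with $N'\le N$ and one with $N'\ge N$.

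From \eqref{eq:hyp} we have $1<hN\le h\ell$. Thus $h\ell>1$ and $h>1$. Letting $\theta\uparrow1$ in the last condition of \eqref{eq:hyp} shows that $h<n$.

\medskip
\noindent\textbf{Step 1: a realizable pair with $N'\le N$.}
If $h\le n/2$, then $(0,1/h)$ is realizable by Lemma~\ref{lem:one}, and $1/h<N$.

Suppose that $h>n/2$, and set $\zeta=2h/n-1\in(0,1)$. Consider the point of the line given by
\[
N'_h=2(1-\zeta)/n,\qquad N'_\ell=\zeta^2/\ell.
\]
Taking $\theta=\zeta$ in \eqref{eq:hyp} gives $N_h\le N'_h$. Hence $N'\le N$ and $\zeta^2\le\ell N_\ell<\ell^2$.

If $N'\ge2/n$, this pair is realizable. The allocations with sum $h$ take $n$ coordinates uniform on $[\zeta,1]$, by Lemma~\ref{lem:WW}. Those with sum $\ell$ supply $2\Leb[0,\zeta]$ by Lemma~\ref{lem:one}, because $\zeta<\ell$ and $nN'_\ell=nN'-2(1-\zeta)\ge2\zeta$.

If $N'<2/n$, use instead the point of the line with total mass $2/n\le N$. After normalizing its mass to one, it prescribes a coordinate average $Z\in\{\ell/n,h/n\}$ with mean $1/2$. By \eqref{eq:total}, $\Pr(Z=h/n)\le1-\zeta$. Since $h/n=(1+\zeta)/2$, for $\theta\in[0,1]$ we have
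\[
\E(Z-\theta)^+\le\max\Big\{\frac12-\theta,\ \int_\zeta^1(v-\theta)\,dv,\ 0\Big\}\le\int_0^1(v-\theta)^+\,dv.
\]
This pair is therefore realizable by Lemma~\ref{lem:MWW}.

The inequality $\zeta<\ell$ also gives the following bound, which is trivial when $h\le n/2$:
\begin{equation}\label{eq:room}
2h/(1+\ell)<n.
\end{equation}

\medskip
\noindent\textbf{Step 2: a realizable pair with $N'\ge N$.}
We distinguish three cases.

\medskip
\noindent\underline{\textbf{Case 1:} $\ell\ge1$.}
We have $1/\ell>N\ge2/n$, and $(1/\ell,0)$ is realizable by Lemma~\ref{lem:one}.

\medskip
\noindent\underline{\textbf{Case 2:} $\ell<1$ and $h>n\ell$.}
The high type will supply all entries above $\ell$ and spend at most $\ell$, on average, on smaller entries. Define
\[
(k,r)=\begin{cases}
\big(\big\lceil\max\{h+1,\frac{2h}{1+\ell}\}\big\rceil,\ 0\big),&\text{if }h\le n-1,\\[2pt]
(n,\ h-n+1),&\text{if }h>n-1,
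\end{cases}
\qquad J=\frac{k(1+\ell)-2h}{1-r}.
\]
By the definition and \eqref{eq:room}, we have $k\le n$, $k-h\ge1-r$ and $h/k\le(1+\ell)/2$. We claim that also
\begin{equation}\label{eq:case2}
\frac{1+r}{2}\le\frac hk\qquad\text{and}\qquad J\cdot\frac{r+\ell}{2}\le\ell.
\end{equation}
There are three possibilities.
\begin{itemize}
\item Suppose that $r=0$ and $k=\lceil h+1\rceil$. Since $h^2>n\ell h>3$, we have $h>3/2$, and so $k\le2h$. Also, $J=(k-h)+(k\ell-h)<2$.
\item Suppose that $r=0$ and $k=\lceil2h/(1+\ell)\rceil$. Then $k<2h/(1+\ell)+1<2h$, because $2h\ell>1+\ell$. Also, $J<1+\ell<2$.
\item Suppose that $r>0$. Then $\frac hn-\frac{1+r}{2}=\frac{(n-2)(n-h)}{2n}>0$, which implies $r<\ell$. Also, $J=1-\frac{h-n\ell}{n-h}<1$.
\end{itemize}
This proves \eqref{eq:case2}.

It follows that some mixture of the uniform distributions on $[r,1]$ and $[\ell,1]$ has mean $h/k$. Its density is nondecreasing on $[r,1]$, and $k-h\ge1-r$. Lemma~\ref{lem:WW} thus gives an allocation with sum $h$ that has $k$ entries of this law and zeros elsewhere. The expected number of entries in $(r,\ell)$ is $J$, since $J$ solves
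\[
h=J\cdot\frac{r+\ell}{2}+(k-J)\cdot\frac{1+\ell}{2}.
\]
By \eqref{eq:case2}, the entries above $\ell$ have expected sum at least $h-\ell$.

Give these allocations the mass $N'_h$ for which their content has density $2$ on $[\ell,1]$. Then $(h-\ell)N'_h\le1-\ell^2$, and \eqref{eq:total} gives $N'\ge\ell\ge N$. The remaining content $Q$ has a nonincreasing density on $(0,\ell]$ and first moment $\ell N'_\ell$. If $r=0$, then $Q$ is uniform, so $|Q|=2N'_\ell$. If $r>0$, then $|Q|=2-nN'_h\le nN'_\ell$, because $N'\ge2/n$. In both cases, Lemma~\ref{lem:one} supplies $Q$ with allocations of sum $\ell$.

\medskip
\noindent\underline{\textbf{Case 3:} $\ell<1$ and $h\le n\ell$.}
We first build vectors with at most $n+1$ entries, and then remove the extra entry. Vectors with fewer than $n$ entries are padded with zeros.

For $u\in(\ell,1)$, write $h=ku+r$ with $k$ an integer and $0\le r<u$. Then $1\le k\le n-1$. Draw $\xi$ uniformly from $[0,u]$, and use the standard cyclic coupling of two uniform variables to form
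\begin{equation}\label{eq:cyclic}
(\xi,\ r-\xi,\ \underbrace{u,\dots,u}_{k})\ \text{ if }\xi<r,
\qquad
(\xi,\ u+r-\xi,\ \underbrace{u,\dots,u}_{k-1})\ \text{ if }\xi\ge r.
\end{equation}
The sum is always $h$, and the first two entries are each uniform on $[0,u]$. The content is therefore $\frac2u\Leb[0,u]+(\frac hu-1)\delta_u$.

Mix these vectors over $u\in(\ell,1)$ with weight $u\,\omega(u)\,du$, where
\[
\omega(u)\triangleq\frac{2(h-1)^2}{(h-u)^3},\qquad\text{and let}\qquad\eta\triangleq\frac{2(h-1)^2}{(h-\ell)^2}.
\]
At $v\in(\ell,1)$, the resulting content has density $(h-v)\omega(v)+2\int_v^1\omega(u)\,du=2$. On $(0,\ell)$, it has density $2\int_\ell^1\omega(u)\,du=2-\eta$.

For the low type, take the pairs $(v,\ell-v)$ with weight $(\eta v/\ell)\,dv$ on $(0,\ell)$. Their mass is $\eta\ell/2$ and their content is $\eta\Leb[0,\ell]$. The total content is now $2\Leb[0,1]$, and the total mass is
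\[
N'=\int_\ell^1u\,\omega(u)\,du+\frac{\eta\ell}{2}\ge\frac{(2-\eta)\ell}{2}+\frac{\eta\ell}{2}=\ell\ge N.
\]

A vector in \eqref{eq:cyclic} has more than $n$ entries only if $k=n-1$ and $\xi<r$. In each such vector, merge $\xi$ and $r-\xi$ into the single entry $r$. For these vectors, $u\le h/(n-1)\le h/2$ and $r=h-(n-1)u<\ell$. Given $r$, the variable $\xi$ is uniform on $[0,r]$. As a function of $r$, the mass of the merged vectors has density
\[
\frac{r\,\omega(u)}{n-1}\le\frac{\eta r}{\ell},
\qquad\text{because}\qquad
\ell(h-\ell)^2\le\frac{4h^3}{27}<\frac{h^3}{4}\le(n-1)(h-u)^3.
\]
We can therefore select low pairs $(r,\ell-r)$ with exactly this density and split each one into $(\xi,r-\xi,\ell-r)$, with $\xi$ uniform on $[0,r]$. The effects of merging and splitting on the content cancel. Sums and masses are unchanged, and every vector now has at most $n$ entries.
\end{proof}

\subsection{Allocations for arbitrary priors}

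When domination holds with equality somewhere, the problem separates into two parts.

\begin{lemma}\label{lem:split}
Let $n\ge3$. Suppose that $\nu$ dominates $[0,T]$ and that $g_\nu(L_0)=2T$ for some $L_0\ge0$. Let $\nu^-$ and $\nu^+$ be the restrictions of $\nu$ to $[0,L_0]$ and $(L_0,\infty)$. Then
\begin{equation}\label{eq:split}
|\nu^+|=2(T-L_0),\qquad\int a\,d\nu^-=L_0^2.
\end{equation}
Moreover, $\nu^-$ dominates $[0,L_0]$, and $\nu^+$ covers $[L_0,T]$.
\end{lemma}

\begin{proof}
If $L_0=0$, then \eqref{eq:split} follows from the definition of $g_\nu(0)$. Otherwise, for all $L>0$,
\[
\int a\,d\nu^-+|\nu^+|L\ \ge\ H_\nu(L)\ \ge\ 2TL-L^2,
\]
with equality throughout at $L_0$. The line on the left is thus tangent to the parabola at $L_0$, which gives \eqref{eq:split}.

For $L\le L_0$, we have $H_{\nu^-}(L)=H_\nu(L)-|\nu^+|L\ge2L_0L-L^2$. For $L\ge L_0$, we have $H_{\nu^-}(L)=L_0^2$. Hence $\nu^-$ dominates $[0,L_0]$.

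For the last claim, assume that $L_0<T$. The measure $U=2\Leb[L_0,T]$ has the same mass as $\nu^+$. We have $H_{\nu^+}=H_U$ on $[0,L_0]$, and $H_{\nu^+}=H_\nu-L_0^2\ge H_U$ on $[L_0,T]$. Choose $\kappa\in[L_0,T]$ with $H_{\nu^+}(\kappa)=H_U(T)$. After normalizing masses, the law of $\min\{a,\kappa\}$ under $\nu^+$ is smaller than $U$ in convex order. Lemma~\ref{lem:MWW} gives the required allocations, with coordinate average $\min\{a,\kappa\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $m=|\nu|$, and assume that $T>0$. If $nT\le m$, then every type has $na\ge T$. With probability $nT/m$, let it play $(\xi,T-\xi,0,\dots,0)$ with $\xi$ uniform on $[0,T]$, and otherwise let it allocate nothing. This covers $[0,T]$. Since $2T\le g_\nu(0)\le m$, this also settles $n=2$.

Now let $n\ge3$ and $nT>m$. A type can always imitate a poorer one, so it suffices to prove the claim after capping the budgets. Capping them at $T$ preserves the hypotheses, and so does rounding them up to a finite grid in $[0,T]$. As the mesh tends to zero, a weak limit of covering measures for the rounded budgets is a covering measure for the unrounded ones. We may therefore assume that $\nu$ has finite support. Since $H_\nu(m/n^2)=m^2/n^2<T^2\le H_\nu(T)$, we may cap again, at a level above $m/n^2$, so that $\int a\,d\nu=T^2$. This also preserves the hypotheses.

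We prove the lemma for all $T>0$ and all finitely supported $\nu$ with $\int a\,d\nu=T^2$, by induction on the number of atoms. For such $\nu$, domination reads
\begin{equation}\label{eq:stoploss}
\int(a-L)^+\,d\nu\le(T-L)^2\quad\text{for all }L\ge0.
\end{equation}
Letting $L\uparrow T$ shows that all atoms lie in $(0,T)$.

Suppose that there are at most two atoms. Divide allocations by $T$ and masses by $nT$. The required content becomes $2\Leb[0,1]$, and the total mass becomes $N=|\nu|/(nT)\ge2/n$. Type $a$ may spend $na/T\ge N$, and these amounts integrate to $1$. With one atom, the amount is $1/N\ge N$. It is therefore at least $1$, and Lemma~\ref{lem:one} applies. With two atoms, \eqref{eq:stoploss} at $L=\theta T$ gives the last condition of \eqref{eq:hyp}, and Lemma~\ref{lem:two} applies.

Suppose that there are at least three atoms, including $a_1<a_2<a_3$. Let $\rho$ be a nonzero signed measure on these three points with zero mass and zero first moment. Then $H_\rho$ vanishes outside $(a_1,a_3)$. The numbers $\varepsilon$ for which $\nu+\varepsilon\rho$ is nonnegative and dominates $[0,T]$ form a compact interval containing $0$. Covering is preserved by convex combinations, so it suffices to treat the measure $\tilde\nu$ at each endpoint.

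If $\tilde\nu$ has lost an atom, the induction hypothesis applies. Otherwise, $g_{\tilde\nu}(L_0)=2T$ for some $L_0\in[a_1,a_3]$, since strict inequality on this compact set would allow us to go past the endpoint. By Lemma~\ref{lem:split}, the upper part of $\tilde\nu$ has positive mass and covers $[L_0,T]$. The lower part has fewer atoms and less mass, has first moment $L_0^2$, and dominates $[0,L_0]$. It covers $[0,L_0]$ by induction. Adding the two covering measures completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:equiv}}

Every posterior $\mu$ is supported on $[1/n^2,\infty)$. For $\lambda\ge1$, the measure $\mu/\lambda$ has mass at most one and dominates $[0,K_\mu(\lambda)/(2\lambda)]$. Lemmas~\ref{lem:bounds} and~\ref{lem:cover} give
\begin{equation}\label{eq:equal}
\Lambda_\mu(\lambda)=K_\mu(\lambda)\qquad\text{for all }\lambda\ge1,\text{ in both games}.
\end{equation}

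In either game, $C(\mu)$ is the right derivative of $\Lambda_\mu$ at $1$. Indeed, if $b_\lambda$ is a minimizer at $\lambda>1$, then
\[
2b_\lambda\le\frac{\Lambda_\mu(\lambda)-\Lambda_\mu(1)}{\lambda-1}\le2b^*.
\]
By lower semicontinuity, every limit point of $b_\lambda$ as $\lambda\downarrow1$ is a minimizer at $\lambda=1$. It is at most $b^*$, and hence equals $b^*$.

It follows from \eqref{eq:equal} that $R(\mu)$, $C(\mu)$ and $S(\mu)=R(\mu)-C(\mu)$ agree in the two games. Finally, \eqref{eq:sqrt} and \eqref{eq:equal} give $\Lambda_\mu(\lambda)\le\sqrt\lambda\,R(\mu)$ for $\lambda\ge1$. Thus $C(\mu)\le R(\mu)/2$, that is, $R(\mu)\le2S(\mu)$. Applying this to the prior and using \eqref{eq:concave} gives $\Pi^*\le2\Pi^\ns$.\qed

\subsection{Proof of Theorem~\ref{thm:example}}

The normalized budgets are $a_\ell<a_h=t/n^2$. We identify a belief with its probability $q$ on the high type. Let the high type play $(\xi,t/n-\xi)$ on two random battlefields, with $\xi$ uniform on $[0,t/n]$. Then $\Pr(x_j>v)\ge\frac{2q}{n}(1-nv/t)$ for all $v\ge0$, so
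\begin{equation}\label{eq:pairs}
V_q(b)\ge\frac{2q}{n}-\frac qt\cdot2b.
\end{equation}

Suppose that $q>t$. By \eqref{eq:pairs}, every $b<t/n$ gives $V_q(b)+2b>2t/n$. With $b=t/n$, player $\mcb$ can put $t/n$ on every battlefield and win all of them, for a total loss of $2t/n$. A larger investment costs more. The unique optimal investment is therefore $t/n$, and $S(q)=0$. In particular, $\Pi^\ns=0$.

A policy in $\Sigma_h$ induces only beliefs $q\ge p$ and $q=0$. If $a_\ell>0$, the same argument applied to the known budget $a_\ell<1/n^2$ gives $S(0)=0$. If $a_\ell=0$, this is immediate. Hence every policy in $\Sigma_h$ earns zero.

Now let $0<q<t$. Substituting $2b^*=R(q)-S(q)$ into \eqref{eq:pairs} gives
\begin{equation}\label{eq:gain}
S(q)\ge\frac{q}{t-q}\Big(\frac{2t}{n}-R(q)\Big).
\end{equation}
Consider the policy under which the low type always sends the low signal, and the high type sends it with probability $\frac{q(1-p)}{p(1-q)}$. The low signal induces the belief $q$ and has probability $\frac{1-p}{1-q}$. The policy thus earns at least $\frac{1-p}{1-q}S(q)\phi$.

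By putting $na_\ell$ on every battlefield, $\mcb$ ensures that $R(q)\le2na_\ell+q$. For small $q$, this is less than $2na_h=2t/n$, so \eqref{eq:gain} is positive. This proves the first item.

If $a_\ell=0$, then Lemma~\ref{lem:bounds} gives $R(q)\le\inf_{L>0}\{qa_h/L+L\}=2\sqrt{qt}/n$. By \eqref{eq:gain},
\[
S(q)\ge\frac{2q\sqrt t}{n(\sqrt t+\sqrt q)}.
\]
If also $n=2$, the bound $R(q)\le q$ gives $S(q)\ge q$. Letting $q\uparrow t$ proves the second item.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\mu$ be the prior, and write $R$, $S$ and $C$ for their values at $\mu$. By \eqref{eq:concave}, it suffices to show that $R\le2S+2/n$. This is immediate if $R\le2/n$, which always holds for $n=2$. Assume that $n\ge3$ and $R>2/n$, and set
\[
\tau=\frac{nR}{2}>1,\qquad\lambda=\frac{\tau}{\tau+1}\in\Big(\frac12,1\Big),\qquad T=\frac{R-1/n}{2\lambda}.
\]
We claim that $\mu/\lambda$ covers $[0,T]$. Given the claim, Lemma~\ref{lem:bounds} yields $S+\lambda C\ge R-1/n$, that is, $(1-\lambda)C\le1/n$. Thus $C\le(\tau+1)/n=R/2+1/n$, which is the required bound.

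To prove the claim, we discard the poorest types until domination becomes tight, and show that the remaining types are rich enough for Lemma~\ref{lem:cover}. We will use the inequality
\begin{equation}\label{eq:quad}
\lambda(1+u)^2-u^2-1=\frac{u(2\tau-u)-1}{\tau+1}>0\qquad\text{for }1<u\le2\tau-1.
\end{equation}
At $u=2\tau-1$, it gives $\sqrt\lambda\,R>R-1/n$. By \eqref{eq:sqrt} and Lemma~\ref{lem:bounds}, $K_\mu(\lambda)\ge\sqrt\lambda\,K_\mu(1)\ge\sqrt\lambda\,R$. Hence $\min g_{\mu/\lambda}>2T$.

Remove mass from $\mu/\lambda$ in increasing order of budget, splitting an atom if necessary. Removing mass $\varepsilon$ changes $g$ by at most $\varepsilon$ at every point, and $\min g=0$ once all mass is gone. We can thus stop at a measure $\nu$ with $\min g_\nu=2T$. The removed types allocate nothing.

Let $L_0$ minimize $g_\nu$, and apply Lemma~\ref{lem:split}. Then $L_0\le T$, and $\nu^+$ covers $[L_0,T]$. If $L_0=0$, we are done. Otherwise, let $m=|\nu^-|$, and let $z$ be the least point in the support of $\nu$. If $z\ge m/n^2$, then $\nu^-$ covers $[0,L_0]$ by Lemma~\ref{lem:cover}, and we are again done.

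It remains to rule out $m>n^2z$. In this case, \eqref{eq:split} gives $L_0^2\ge mz\ge n^2z^2$, so $nz\le L_0$. The removed mass is at most $1/\lambda-m$ and lies in $[0,z]$. Its first moment $D$ therefore satisfies $D\le(1/\lambda-n^2z)z$. By \eqref{eq:split},
\[
H_\mu(L)\le\lambda\big(D+L_0^2+2(T-L_0)L\big)\qquad\text{for all }L>0.
\]
Consequently,
\begin{equation}\label{eq:last}
R\le K_\mu(1)\le2\lambda(T-L_0)+2\sqrt{\lambda(D+L_0^2)}.
\end{equation}
Set $u=2\lambda nL_0$ and $w=2\lambda n^2z$, so that $0\le w\le u\le2\tau-1$. Since $2\lambda T=R-1/n$, inequality \eqref{eq:last} implies
\[
\lambda(1+u)^2\le u^2+4\lambda^2n^2D\le u^2+w(2-w).
\]
If $u\le1$, the right side is at most $2u\le(1+u)^2/2$, which contradicts $\lambda>1/2$. If $u>1$, it is at most $u^2+1$, which contradicts \eqref{eq:quad}. This proves the claim and the theorem.\qed

\section{Conclusion}

We have studied the value of revealing a budget that binds in every realization. On $n$ equally valued battlefields, the General Lotto predictions are exact as long as all budgets are at least $2\phi/(cn^2)$, and signaling then at most doubles the signaler's payoff. Under any lower threshold, the multiplicative gain can be infinite, although the excess over doubling never exceeds the value of two battlefields. For $n\ge3$, we have placed the largest possible excess between one and two battlefields, and its exact value remains open. We also leave open the threshold for unequal battlefield values.

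\end{document}
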